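# On the Complexity of Flat and Riemannian Geodesics in Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The accelerated gradient method can be derived from the flat connections of the Hessian manifold of a convex function, with no use of its Riemannian connection. We study what each kind of geodesic costs to compute.

A point on a dual flat geodesic solves a convex minimization problem. Suppose the gradient noise is sub-Gaussian with respect to the dual Bregman divergence, with parameter $\sigma^2$. We show that $N\gtrsim d\log d$ stochastic gradients minimize any continuous convex function of range $V$ on a convex body in $\mathbb R^d$ to expected error $O(\sigma^2d\log N/N+Ve^{-cN/d})$. Up to the factor $\log N$, the leading term is the optimal rate for least squares. As a consequence, a regular exponential family can be fitted to accuracy $\epsilon$ over a convex body of parameters from $\tilde O(d/\epsilon)$ model samples.

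For Riemannian distances, we show that flat geodesics give the best approximation that is efficiently attainable. At condition number $\kappa$ they achieve the factor $(\kappa^{1/4}+\kappa^{-1/4})/2$, and any smaller constant factor requires exponentially many queries. For the logarithmic barrier of $m$ linear inequalities, repetitions allowed, a straight segment achieves $O(\sqrt{\log m})$, and improving this order is NP-hard.

## 1 Introduction

A convex function gives its domain three natural notions of a straight line. Two are flat: lines in the original coordinates, and lines in the coordinates given by the gradient. The third is the shortest path in the Hessian metric.

Defazio (2019) showed that the accelerated gradient method (AGM) arises from the proximal point method when the Euclidean distance between gradients is replaced by the Bregman divergence of the conjugate function. The resulting step follows a flat geodesic. He observed that flatness is what makes this step practical, since Riemannian geodesics have no comparable formula. The lack of a formula does not rule out a good algorithm, however. Nor does a formula involving the conjugate tell us how many gradients are needed to evaluate it. We address both points.

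For the flat geometry, the case of exact gradients is classical, so we consider noisy ones. Noise is natural here: the standard Hessian manifold is an exponential family, where a gradient is estimated by drawing a sample and the covariance of that sample is the Hessian. On a quadratic, noise shaped like the Hessian is unusually benign. An averaged form of the AGM has error
$$
O\left(\frac{LR^2}{N^2}+\frac{\sigma^2d}{N}\right),\tag{1}
$$
where $L$ is the smoothness constant and $R$ is the initial distance to a solution (Dieuleveut et al., 2017). The noise term involves no condition number. The standard guarantee for general smooth convex functions has a noise term of order $1/\sqrt N$ instead (Lan, 2012).

We apply Defazio's change of geometry to the definition of sub-Gaussian noise. Under the resulting condition, and once $N\gtrsim d\log d$, the rate (1) is attainable for every smooth convex function, up to a factor $\log N$. The noise term needs no smoothness at all. Exponential families satisfy the condition with equality, so we obtain a nearly optimal bound on the number of model samples needed for maximum likelihood estimation. Our method is of centre-of-gravity type, and these bounds count oracle calls only.

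We then turn to the Riemannian geometry. A shortest path can be much shorter than a flat geodesic. In two standard settings, smooth strongly convex functions and logarithmic barriers, we prove that no efficient method improves on the worst-case approximation ratio of a flat geodesic. The first result identifies the exact constant and is unconditional. The second identifies the order of growth and assumes $\mathrm P\ne\mathrm{NP}$.

## 2 Three kinds of geodesic

Let $f$ have a positive definite Hessian $H(x)$ and convex conjugate $f^*$, and write
$$
B_f(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle .
$$
A *primal geodesic* is a straight segment. A *dual geodesic* is a curve whose gradient moves along a straight segment, so that $\nabla f(\gamma(t))=b_t=(1-t)b_0+tb_1$. Equivalently,
$$
\gamma(t)=\arg\min_x\{f(x)-\langle b_t,x\rangle\}.
$$
The suboptimality of $x$ in this problem is exactly $B_f(x,\gamma(t))$. Subtracting a linear function does not change $B_f$. Locating a point on a dual geodesic is therefore the same task as minimizing a convex function, and we state our results in the latter form.

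A *shortest Riemannian geodesic* minimizes the length $\int(\dot\gamma^TH(\gamma)\dot\gamma)^{1/2}dt$ among curves with given endpoints. We write $\operatorname{dist}(x,y)$ for the infimum of this length. To *approximate the distance within a factor $F$* is to return a number between $\operatorname{dist}(x,y)$ and $F\operatorname{dist}(x,y)$.

**Table 1:** Summary of results. Proofs are in the Appendix.

| Problem | Attainable | Lower bound |
|---|---|---|
| Point on a dual geodesic, from $N\gtrsim d\log d$ gradients satisfying (2) | Error $O(\sigma^2d\log N/N+Ve^{-cN/d})$ | Error $\Omega(\sigma^2d/N)$ |
| Riemannian distance, condition number $\kappa$ | Factor $(\kappa^{1/4}+\kappa^{-1/4})/2$, from two gradients | A smaller constant factor needs $2^{d-1}/3$ queries |
| Riemannian distance, log barrier of $m$ inequalities | Factor $\sqrt{2+2\log m}$, in closed form | Factor $c\sqrt{\log m}$ is NP-hard |

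## 3 The dual divergence defines a noise model

A stochastic gradient $g$ at $x$ is sub-Gaussian if, for all $w$,
$$
\sigma^2\log\mathbb E\exp\left(\langle g-\nabla f(x),w\rangle/\sigma^2\right)\le\tfrac12\|w\|^2 .
$$
The right side is the conjugate of the squared Euclidean distance between gradients. If we measure that distance by $B_{f^*}(g,\nabla f(x))$ instead, the conjugate becomes
$$
\sup_g\left\{\langle g-\nabla f(x),w\rangle-B_{f^*}(g,\nabla f(x))\right\}=B_f(x+w,x).
$$
With this right side the term $\langle\nabla f(x),w\rangle$ cancels, and the condition makes sense without differentiability.

Let $K\subset\mathbb R^d$ be a convex body, meaning a compact convex set with nonempty interior. Let $f:K\to\mathbb R$ be continuous and convex. We assume that a query at $x\in K$ returns a vector $g$ satisfying, conditionally on the past,
$$
\mathbb E\exp\left(\frac{\langle g,u-x\rangle}{\sigma^2}\right)\le\exp\left(\frac{f(u)-f(x)}{\sigma^2}\right)\qquad\text{for all }u\in K.\tag{2}
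$$
Function values are not observed. By Jensen's inequality, (2) remains true when $\sigma$ is increased. It is also preserved by adding functions whose oracles are independent. There are three basic examples.

- **Exact subgradients** satisfy (2) for every $\sigma>0$.
- **Quadratics** with Hessian $H$ satisfy (2) when the noise is sub-Gaussian with covariance proxy $\sigma^2H$.
- **Exponential families.** Let $p_x(dz)=e^{\langle x,z\rangle-A(x)}\nu(dz)$ and $f(x)=A(x)-\langle b,x\rangle$. For one sample $Z\sim p_x$, the vector $g=Z-b$ satisfies (2) with equality and $\sigma=1$.

At an interior point where $f$ is twice differentiable, (2) implies $\operatorname{Cov}(g)\preceq\sigma^2H(x)$. It is stronger than this covariance bound, because it uses the divergence between distant points as well as the metric at $x$.

## 4 Noisy gradients give soft cuts

Take $\sigma=1$ for the moment. An exact gradient at $x^k$ excludes every point $u$ with $\langle g^k,u-x^k\rangle>0$. Condition (2) suggests penalizing such points exponentially instead. After $n$ queries the total penalty is
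$$
S_n(u)=\sum_{k=1}^n\exp\langle g^k,u-x^k\rangle .
$$
At a minimizer of $f$, the $k$th term has conditional mean at most $\exp(\min f-f(x^k))$. So if $S_n$ is nearly $n$ or larger everywhere, most queries must have been nearly optimal.

We can enforce this whatever the oracle returns, by querying the mean of the log-concave density proportional to $e^{-aS_{k-1}}$. Here $a$ is a small universal constant, fixed in Lemma 6. The shortfall $n-\min S_n$ is then governed by the logarithm of a volume ratio. A preliminary phase of conservative hard cuts reduces that logarithm to $O(d\log n)$.

Exact means are not needed. For a log-concave random vector $U$, call a point $m$ of its support a *centre* if
$$
|\langle g,m-\mathbb EU\rangle|\le\tfrac1n\operatorname{sd}\langle g,U\rangle\qquad\text{for all }g,
$$
where $\operatorname{sd}$ denotes standard deviation. The densities below are explicit, so finding centres uses no oracle calls. Random walk samplers are the usual tool for this task (Bertsimas and Vempala, 2004; Lovász and Vempala, 2007).

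> **Soft cutting method**
>
> Given $K$, $N$, $\sigma$ and $V\ge\max_Kf-\min_Kf$, set $n=\lfloor N/2\rfloor$ and $c=a/300$. Divide every oracle response by $\tau=\max\{\sigma^2,Ve^{-cN/d}\}$.
>
> *Localization.* Let $K_0=K$. For $k=1,\dots,n$, take a centre $m^k$ of the uniform distribution on $K_{k-1}$ and a fresh uniform sample $y^k\in K_{k-1}$. Query $\tilde x^k=m^k+(y^k-m^k)/(100d)$, receive $\tilde g^k$, and set
> $$K_k=\{u\in K_{k-1}:\langle\tilde g^k,u-\tilde x^k\rangle\le n\}.$$
>
> *Soft cuts.* Let $S_0=0$. For $k=1,\dots,n$, query a centre $x^k$ of the density proportional to $e^{-aS_{k-1}}$ on $K_n$, receive $g^k$, and set
> $$S_k(u)=S_{k-1}(u)+\exp\langle g^k,u-x^k\rangle .$$
>
> *Output.* Take $\hat u\in\arg\min_{K_n}S_n$, put $\omega_k=\exp\langle g^k,\hat u-x^k\rangle$, and return $\bar x=\sum_k\omega_kx^k/\sum_k\omega_k$.

**Theorem 1.** *There are universal constants $C,c>0$ with the following property. Let $f$ be continuous and convex on a convex body $K\subset\mathbb R^d$, with $\max_Kf-\min_Kf\le V$, and let the oracle satisfy (2). If $N\ge Cd\log(2d)$, the soft cutting method makes at most $N$ queries and*
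$$
\mathbb Ef(\bar x)-\min_Kf\le C\left(\frac{\sigma^2d\log N}{N}+Ve^{-cN/d}\right).
$$

The second term has the form of the rate of the noiseless centre-of-gravity method. The first depends on neither the shape of $K$ nor any property of $f$.

### 4.1 Exponential families

Applying Theorem 1 to the last example of Section 3 gives the following.

**Corollary 2.** *Let $K$ be a convex body in the interior of the natural parameter domain of a $d$-dimensional exponential family. Given $b\in\mathbb R^d$, let $f(x)=A(x)-\langle b,x\rangle$ have range at most $V$ on $K$. For $\epsilon\in(0,1]$, a parameter with $\mathbb Ef(\bar x)-\min_Kf\le\epsilon$ can be found from*
$$
O\left(\frac d\epsilon\log\frac{2d}\epsilon+d\log(2+V)\right)
$$
*samples of the sufficient statistic, drawn at adaptively chosen parameters.*

When $b$ is the mean of a data set, $f$ is the average negative log-likelihood. When $b=\nabla A(x^*)$ for some $x^*\in K$, the error is $\mathrm{KL}(p_{x^*}\|p_{\bar x})$, and $p_{x^*}$ is the maximum entropy distribution with mean $b$.

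The method needs no knowledge of the base measure or the partition function. If $\|Z-b\|\le G$ and $K$ has diameter $R$, we may take $V=GR$. This product enters logarithmically, whereas the usual bound for stochastic gradient descent is $O(G^2R^2/\epsilon^2)$ samples.

### 4.2 Relation to the accelerated rate

Suppose $f$ is convex and $L$-smooth on $\mathbb R^d$, with a minimizer in a known ball $K$ of radius $R$. Then we may take $V=2LR^2$. After enlarging $C$, we have $e^{-cN/d}\le N^{-2}$ whenever $N\ge Cd\log(2d)$. Theorem 1 then gives
$$
\mathbb Ef(\bar x)-\min f=O\left(\frac{LR^2}{N^2}+\frac{\sigma^2d\log N}N\right).\tag{3}
$$
The noise term is optimal up to its logarithm, and a restriction of the form $N\gtrsim d$ cannot be dropped.

**Proposition 3.** *Consider randomized methods whose oracle satisfies (2) on all of $\mathbb R^d$.*

1. *Every method with $N$ queries has expected error at least $\sigma^2d/(13N)$ on some quadratic with identity Hessian and minimizer of norm $\sigma\sqrt{d/N}$. For $\sigma=1$ the instance is an exponential family.*
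2. *For large $d$, every method with $N=\lfloor d/8\rfloor$ queries has expected error at least $1/(6\sqrt d)$ on some convex instance with $L=2d$, $R=1$ and $\sigma^2=1/d$. For these values the right side of (3) is $O(\log d/d)$.*

## 5 Flat geodesics are optimal substitutes for Riemannian ones

Both flat geodesics from $x$ to $y$ have energy $\int_0^1\dot\gamma^TH\dot\gamma\,dt$ equal to the symmetrized divergence (Amari, 2016):
$$
J(x,y)=\langle\nabla f(y)-\nabla f(x),y-x\rangle .
$$
Their lengths are therefore at most $\sqrt{J(x,y)}$, a number that costs two gradients.

### Smooth strongly convex functions

Suppose $\mu I\preceq H\preceq LI$ on $\mathbb R^d$, with $\kappa=L/\mu>1$, and define
$$
\Gamma=\frac{\kappa^{1/4}+\kappa^{-1/4}}2=\frac1{\sqrt{1-\beta^2}},\qquad\beta=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}.
$$
The constant $\beta$ is the momentum parameter of the AGM. Our comparison of lengths uses the coordinate $x+\nabla f(x)/\eta$ with $\eta=\sqrt{\mu L}$, which is the input of the proximal step from which Defazio derives that method.

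**Theorem 4.** *Every twice continuously differentiable $f$ in this class satisfies*
$$
\operatorname{dist}(x,y)\le\sqrt{J(x,y)}\le\Gamma\operatorname{dist}(x,y).
$$
*Conversely, for each $1\le F<\Gamma$ there is a constant $M=M(\mu,L,F)$ such that the following holds for all $d\ge2$. Suppose a randomized algorithm approximates the distance within a factor $F$ with probability at least $2/3$, for all $C^\infty$ functions in the class with $\|\nabla^3f\|\le M$ and all endpoints with $\|x-y\|\le M\sqrt d$. Then it makes at least $2^{d-1}/3$ queries in the worst case, even if a query returns $f$ and all its derivatives exactly.*

### Logarithmic barriers

Let $f=-\sum_{i=1}^m\log s_i$, where the slacks $s_i$ are affine and $\{x:s(x)>0\}$ is nonempty and bounded. Inequalities may be repeated. The Riemannian distance of this barrier measures how many short steps an ideal interior point method needs (Nesterov and Todd, 2002). The function is now given explicitly, so the obstruction is computational.

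**Theorem 5.** *For any interior points $x,y$, the straight segment between them has length at most*
$$
\sqrt{2+2\log m}\,\|\log s(x)-\log s(y)\|\le\sqrt{2+2\log m}\,\operatorname{dist}(x,y).
$$
*There is a universal $c'>0$ such that, for rational inequalities and endpoints, approximating $\operatorname{dist}(x,y)$ within a factor $c'\sqrt{\log m}$ is NP-hard.*

## 6 Related Work

The rate $\sigma^2d/N$ for least squares without strong convexity is due to Bach and Moulines (2013), and its accelerated form to Dieuleveut et al. (2017). They need only moment assumptions on the noise, and their iterations are far cheaper than ours. Theorem 1 removes the restriction to quadratics under the stronger noise condition (2).

Rates of order $d/N$ are also known for bounded or Lipschitz exp-concave losses (Hazan et al., 2007; Mehta, 2017; Wang et al., 2025). Condition (2) resembles the central condition of van Erven et al. (2015), which concerns loss values rather than gradients.

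Our method builds on the centre-of-gravity method of Levin (1965) and Newman (1965). Playing the mean of an exponentially weighted density appears in Hazan et al. (2007). The output weights are a stochastic version of the accuracy certificates of Nemirovski et al. (2010). Marsden et al. (2025) exploit the fact that a noisy cut need only be accurate in the direction of the solution, for Euclidean noise. Under (2), that idea with minibatching would lead to a bound in which $\log V$ multiplies the leading term. The localization phase and the soft cuts avoid this loss.

For exponential families, the terms of $S_n$ are the importance sampling estimates of Geyer and Thompson (1992). Singh and Vishnoi (2014) compute maximum entropy distributions in polynomial time from a counting oracle. We are not aware of an earlier bound of order $d/\epsilon$ for a sampling oracle.

Nesterov and Todd (2002) and Nesterov and Nemirovski (2008) compare central paths with Riemannian geodesics. Nielsen (2024) surveys approximations of Fisher–Rao distances, including the bound by $\sqrt J$. Theorems 4 and 5 show when approximations of this kind cannot be improved. Our use of repeated inequalities as weights follows Deza et al. (2008). The second part of Proposition 3 adapts the sign-guessing argument of Braun et al. (2017).

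## 7 Conclusion

The flat and Riemannian structures of a convex function differ sharply in cost. When noise is measured by the dual divergence, points on dual geodesics can be found at nearly the least-squares rate for every convex function. In the two settings we considered, Riemannian distances cannot efficiently be approximated better than flat geodesics already approximate them.

We have not determined whether the factor $\log N$ in Theorem 1 is necessary. Our analysis also does not cover noise that satisfies only the covariance bound, and it does not give iterations as cheap as those of the AGM.

# Appendix

## A Analysis of the soft cutting method

We use two standard facts, along with the fact that linear images of log-concave vectors are log-concave.

**(F1)** A log-concave real random variable $Y$ with standard deviation $s>0$ satisfies $\Pr(Y\ge\mathbb EY)\ge1/e$, and its density is at most $1/s$ (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5). Hence each of the events $Y>\mathbb EY+s/10$ and $Y<\mathbb EY-s/10$ has probability at least $1/4$.

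**(F2)** If $U$ is uniform on a convex body in $\mathbb R^d$, every point $u$ of the body satisfies $|\langle g,u-\mathbb EU\rangle|\le(d+1)\operatorname{sd}\langle g,U\rangle$ for all $g$ (Kannan et al., 1995, Theorem 4.1).

**Lemma 6.** *There is a universal $a\in(0,1/4]$ with the following property. If $Y$ is log-concave with standard deviation $s$, and $|\mathbb EY|\le\delta s$ for some $\delta\le1/20$, then*
$$
\mathbb E\exp\left(a(1-e^Y)\right)\le1+\delta^2 .
$$

*Proof.* If $s=0$ then $Y=0$, so assume $s>0$. Let $\varphi(y)=\exp(a(1-e^y))$.

For $y\ge0$ we have $\varphi(y)\le e^{-ay}\le1-ay+a^2y^2/2$. For $y\le0$, put $T=1-e^y\in[0,1)$. Then $-y\ge T+T^2/2$, so
$$
\varphi(y)\le1+aT+a^2T^2\le1-ay-\tfrac a4T^2 .
$$
By (F1), each of $Y\le-s/20$ and $Y\ge s/20$ has probability at least $1/4$. Also $\mathbb EY^2\le2s^2$ and $a\delta s\le\delta^2+a^2s^2$. Taking expectations gives
$$
\mathbb E\varphi(Y)\le1+\delta^2+a\left[2as^2-\tfrac1{16}\left(1-e^{-s/20}\right)^2\right].
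$$
For small enough $a$ the bracket is negative at $s=a^{-1/4}$. Since $(1-e^{-s/20})/s$ is decreasing, it is then negative for all $s\le a^{-1/4}$.

If $s>a^{-1/4}$, we use that $\varphi$ is decreasing and bounded by $e^a$:
$$
\mathbb E\varphi(Y)\le\tfrac34e^a+\tfrac14\varphi\left(a^{-1/4}/20\right).
$$
The right side tends to $3/4$ as $a\to0$, so it is at most $1$ for small enough $a$. ∎

### Normalization

Replace $f$ by $(f-\min_Kf)/\tau$. Since $\tau\ge\sigma^2$, the rescaled responses satisfy
$$
\mathbb E\exp\langle g,u-x\rangle\le\exp(f(u)-f(x))\qquad(u\in K).\tag{4}
$$
Since $N\le3n$ and $c=a/300$, we have $0\le f\le e^{an/(100d)}$. For a large enough constant $C$, the assumption $N\ge Cd\log(2d)$ implies
$$
n\ge32400,\qquad an\ge30\,d\log n .\tag{5}
$$

Fix a minimizer $x^*$, and let $\Omega=\{u\in K:f(u)\le1\}$ and $v=\operatorname{vol}\Omega$. For $t\ge1$, contracting $\{f\le t\}$ towards $x^*$ by the factor $1/t$ maps it into $\Omega$. Hence
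$$
\operatorname{vol}\{f\le t\}\le t^dv,\qquad\text{and in particular}\quad\operatorname{vol}K\le e^{n/100}v .\tag{6}
$$

**Lemma 7.** *With probability at least $1-8ne^{-n/8}$, the localization phase ends with*
$$
x^*\in K_n\qquad\text{and}\qquad\operatorname{vol}K_n\le n^{4d}\operatorname{vol}(\Omega\cap K_n).
$$

*Proof.* We first show that good points survive. By (4) and Markov's inequality, the event
$$
\mathcal A=\left\{\langle\tilde g^k,\tilde x^k-x^*\rangle\ge f(\tilde x^k)-n\ \text{ for all }k\le n\right\}
$$
fails with probability at most $ne^{-n}$. On $\mathcal A$ we have $x^*\in K_n$.

Similarly, each fixed $u\in\Omega$ is removed with probability at most $ne^{1-n}$. By Fubini's theorem and Markov's inequality,
$$
\Pr\left(\operatorname{vol}(\Omega\cap K_n)<v/2\right)\le2ne^{1-n}.
$$

Next we show that a poor query removes a constant fraction of the volume. Let $t=81dn$, and suppose that $\mathcal A$ holds and $f(\tilde x^k)>t$. With $\tilde g^k$ fixed, let $U$ be uniform on $K_{k-1}$ and let $s=\operatorname{sd}\langle\tilde g^k,U\rangle$. Both $x^*$ and $\tilde x^k$ lie in $K_{k-1}$, so (F2) gives
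$$
80dn\le\langle\tilde g^k,\tilde x^k-x^*\rangle\le4ds .
$$
Thus $n\le s/20$. The definition of a centre and (F2) also give
$$
\langle\tilde g^k,\tilde x^k-\mathbb EU\rangle\le\frac sn+\frac s{50}\le\frac s{20}.
$$
Every $u\in K_k$ therefore satisfies $\langle\tilde g^k,u-\mathbb EU\rangle\le s/10$. By (F1), $\operatorname{vol}K_k\le\frac34\operatorname{vol}K_{k-1}$.

Finally, poor queries are likely while the body is large. Given the past and $m^k$, the point $\tilde x^k$ is uniform on a set of volume $(100d)^{-d}\operatorname{vol}K_{k-1}$. Put $v_1=2(100dt)^dv$. If $\operatorname{vol}K_{k-1}\ge v_1$, then (6) shows that $f(\tilde x^k)>t$ with conditional probability at least $1/2$.

Let $I_k$ be the indicator of the event that $f(\tilde x^k)>t$ or $\operatorname{vol}K_{k-1}<v_1$. Its conditional mean is at least $1/2$. By the Azuma–Hoeffding inequality, $\sum_kI_k\ge n/4$ except with probability $e^{-n/8}$.

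Suppose this event and $\mathcal A$ both hold. If we had $\operatorname{vol}K_n\ge v_1$, at least $n/4$ queries would be poor, giving
$$
\operatorname{vol}K_n\le(3/4)^{n/4}e^{n/100}v<v,
$$
a contradiction. So $\operatorname{vol}K_n<v_1$. If also $\operatorname{vol}(\Omega\cap K_n)\ge v/2$, the volume ratio is at most $4(8100d^2n)^d\le n^{4d}$, by (5). The three failure probabilities sum to at most $8ne^{-n/8}$. ∎

**Lemma 8.** *Suppose the conclusion of Lemma 7 holds. Let $W=S_n(\hat u)=\sum_k\omega_k$, and let $\bar S$ be the average of $S_n$ over $\Omega\cap K_n$. Then, for any responses $g^1,\dots,g^n$,*
$$
W\ge n-D,\qquad\text{where }D=\frac{2+4d\log n+d\log(1+\bar S)}a,\tag{7}
$$
*and*
$$
We^{f(\bar x)}\le\sum_{k=1}^n\exp\left(\langle g^k,x^*-x^k\rangle+f(x^k)\right).\tag{8}
$$

*Proof.* Let $Z_k=\int_{K_n}e^{-aS_k}$. Apply Lemma 6 with $\delta=1/n$ to $Y=\langle g^k,U-x^k\rangle$, where $U$ has density $e^{-aS_{k-1}}/Z_{k-1}$. This gives $Z_k\le e^{-a}(1+n^{-2})Z_{k-1}$, so
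$$
Z_n\le e^{1-an}\operatorname{vol}K_n .
$$

For a lower bound, put $\theta=1/(1+\bar S)$. By convexity,
$$
S_n((1-\theta)\hat u+\theta y)\le W+\theta S_n(y).
$$
Integrating over $y\in\Omega\cap K_n$ and applying Jensen's inequality, we get
$$
Z_n\ge\theta^d\operatorname{vol}(\Omega\cap K_n)\,e^{-aW-a\theta\bar S}\ge(1+\bar S)^{-d}\operatorname{vol}(\Omega\cap K_n)\,e^{-aW-1}.
$$
Comparing the two bounds proves (7).

For (8), let $q_k=\omega_k/W$. Since $x^*\in K_n$, the optimality of $\hat u$ gives $\sum_kq_k\langle g^k,x^*-\hat u\rangle\ge0$. The right side of (8) equals
$$
W\sum_kq_k\exp\left(\langle g^k,x^*-\hat u\rangle+f(x^k)\right).
$$
By Jensen's inequality this is at least $W\exp\left(\sum_kq_kf(x^k)\right)$. By convexity of $f$, that is at least $We^{f(\bar x)}$. ∎

*Proof of Theorem 1.* Condition on an outcome of the localization phase for which the conclusion of Lemma 7 holds. By (4), $\mathbb ES_n(y)\le en$ for each $y\in\Omega$, so $\mathbb E(1+\bar S)\le4n$. Jensen's inequality, Markov's inequality and (5) give
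$$
\mathbb ED\le\frac{6d\log n}a,\qquad\Pr(D>n/2)\le\Pr\left(1+\bar S>e^{an/(4d)}\right)\le4ne^{-an/(4d)}.
$$

By (4), the right side of (8) has expectation at most $n$. Subtracting (7), we obtain
$$
\mathbb E\left[W\left(e^{f(\bar x)}-1\right)\right]\le\mathbb ED .
$$
The quantity in brackets is nonnegative, and it is at least $\frac n2f(\bar x)$ when $D\le n/2$. Therefore
$$
\mathbb E\left[f(\bar x)\,\mathbf 1\{D\le n/2\}\right]\le\frac{12d\log n}{an}.
$$

Now remove the conditioning. The probability that localization fails or that $D>n/2$ is at most $12ne^{-an/(8d)}$. Since $f\le e^{an/(100d)}$, these events contribute at most $12ne^{-an/(10d)}\le1/n$ to the expectation, by (5).

Undoing the normalization, the expected error is $O(\tau d\log N/N)$. The theorem follows because $\tau\le\sigma^2+Ve^{-cN/d}$ and $d\log N\le N$. ∎

## B Lower bounds for stochastic gradients

*Proof of Proposition 3.* **Part 1.** Let $r=\sigma/\sqrt N$ and draw $\theta$ uniformly from $\{-r,r\}^d$. Take
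$$
f(x)=\tfrac12\|x\|^2-\langle\theta,x\rangle,\qquad g\sim\mathcal N(x-\theta,\sigma^2I).
$$
Condition (2) holds with equality. For $\sigma=1$ this is the exponential family with base measure $\mathcal N(-\theta,I)$ and $b=0$.

The responses are equivalent to $N$ independent samples from $\mathcal N(\theta,\sigma^2I)$. Any guess of the sign of $\theta_i$ is therefore wrong with probability at least $\Pr(\mathcal N(0,1)>1)>0.158$. A wrong sign in $\bar x_i$ costs at least $r^2/2$. Summing over coordinates gives expected error at least $0.079\,dr^2\ge\sigma^2d/(13N)$.

**Part 2.** Draw $\xi$ uniformly from $\{-1,1\}^d$, and take
$$
f(x)=\frac1d\log\sum_{i=1}^de^{d\xi_ix_i}+\frac{\|x\|^2}{2\sqrt d}.
$$
This function is convex and $2d$-smooth. Its minimizer is $-\xi/\sqrt d$, with value $(\log d)/d-1/(2\sqrt d)$. The oracle draws an index $I$ with probability proportional to $e^{d\xi_Ix_I}$ and returns $\xi_Ie_I+x/\sqrt d$. It satisfies (2) with $\sigma^2=1/d$.

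We may generate $I$ as the maximizer of $d\xi_ix_i+G_i$, with independent standard Gumbel variables $G_i$. Scan the indices in decreasing order of $d|x_i|+G_i$, revealing their signs, and stop at the first index with $\xi_ix_i\ge0$, if there is one. The revealed signs determine $I$ and the response.

Each newly revealed sign stops the scan with probability at least $1/2$. The expected number of signs revealed during all queries is thus at most $2N\le d/4$.

With probability at least $3/4$ some sign remains unrevealed, and unrevealed signs are uniform given everything the method has seen. So with probability at least $3/8$, some $i$ has $\xi_i\bar x_i\ge0$, which forces $f(\bar x)\ge0$. The expected error is at least
$$
\frac38\left(\frac1{2\sqrt d}-\frac{\log d}d\right),
$$
which exceeds $1/(6\sqrt d)$ for large $d$. ∎

## C Riemannian distances

### Smooth strongly convex functions

*Proof of Theorem 4.* The straight segment has energy $J(x,y)$, so the first inequality follows from Cauchy–Schwarz.

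For the second, let $\eta=\sqrt{\mu L}$ and $P(x)=x+\nabla f(x)/\eta$. For $h\in[\mu,L]$ we have $(\eta+h)^2\le4\Gamma^2\eta h$. Hence along any curve,
$$
\eta\left\|\tfrac d{dt}P(\gamma)\right\|^2=\tfrac1\eta\,\dot\gamma^T(\eta I+H)^2\dot\gamma\le4\Gamma^2\,\dot\gamma^TH\dot\gamma .
$$
Taking square roots and integrating gives $\sqrt\eta\,\|P(y)-P(x)\|\le2\Gamma\operatorname{dist}(x,y)$. The inequality $4\langle p,q\rangle\le\|p+q\|^2$ gives $4J(x,y)\le\eta\|P(y)-P(x)\|^2$. Together these prove $\sqrt J\le\Gamma\operatorname{dist}$.

For the lower bound we hide a shortcut near one vertex of a cube. Multiplying $f$ by a constant, assume $\mu L=1$. If $h\in\{\mu,L\}$ then $\sqrt h=(h+1)/(2\Gamma)$. So a periodic function taking these two values with mean $1$ has mean square root $1/\Gamma$.

Smoothing such a function and contracting it slightly towards $1$, we obtain a smooth $1$-periodic function $h:\mathbb R\to(\mu,L)$ with
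$$
\int_0^1h=1,\qquad\rho:=\int_0^1\sqrt h<1/F .
$$
Let $Q$ be a periodic function with $Q''=h-1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ that vanishes on $[1/2,\infty)$. For $(u,z)\in\mathbb R\times\mathbb R^{d-1}$ and $\xi\in\{-1,1\}^{d-1}$, define
$$
f_0(u,z)=\tfrac12u^2+\tfrac12\|z\|^2,\qquad f_\xi(u,z)=f_0(u,z)+Q(u)\,\chi\left(\|z/r-\xi\|^2\right).
$$

For $r\ge1$, the Hessian of $f_\xi$ differs from $\operatorname{diag}(1+(h-1)\chi,\,I)$ by $O(1/r)$ in operator norm, with a constant independent of $d$. The diagonal entries lie in a compact subinterval of $(\mu,L)$. We may therefore fix $r$, independently of $d$, so that $\mu I\preceq\nabla^2f_\xi\preceq LI$. The operator norm of the third derivative is also bounded independently of $d$.

Take the endpoints $(0,0)$ and $(T,0)$, with $T$ a positive integer. Their distance under $f_0$ is $T$. Under $f_\xi$, the polygonal path through $(0,r\xi)$ and $(T,r\xi)$ has length at most
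$$
2r\sqrt{Ld}+\rho T .
$$
This is less than $T/F$ for some $T=O(\sqrt d)$. A correct answer is thus at least $T$ for $f_0$, and less than $T$ for every $f_\xi$.

The supports of the $2^{d-1}$ functions $f_\xi-f_0$ are disjoint. Suppose the algorithm makes at most $q$ queries. Then for some $\xi$, its run on $f_0$ queries that support with probability at most $q/2^{d-1}$. Unless it does so, the runs on $f_0$ and $f_\xi$ coincide. The probabilities of answering at least $T$ differ by at least $1/3$, so $q\ge2^{d-1}/3$. ∎

### Logarithmic barriers

*Proof of Theorem 5.* The metric is $\dot\gamma^TH\dot\gamma=\sum_i(\dot s_i/s_i)^2$. The length of $\gamma$ is therefore the Euclidean length of the curve $\log s(\gamma)$. In particular $\operatorname{dist}(x,y)\ge\|\ell\|$, where $\ell=\log s(y)-\log s(x)$.

*The straight segment.* Along the segment, $\log s_i$ has velocity
$$
\frac{e^{\ell_i}-1}{1+t(e^{\ell_i}-1)},
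$$
which has the sign of $\ell_i$ and is increasing in $\ell_i$. A nonnegative, nonincreasing vector $w$ is a nonnegative combination of indicators of initial intervals, so
$$
\|w\|\le\sum_iw_i\left(\sqrt i-\sqrt{i-1}\right)\le\sum_i\frac{w_i}{\sqrt i}.
$$
Apply this to the velocities of the coordinates with $\ell_i>0$, sorted in decreasing order of $\ell_i$, and integrate over $t$. By Cauchy–Schwarz, these coordinates contribute length at most $\sqrt{1+\log m}\,\|\ell_+\|$. The negative coordinates are handled in the same way. Since $\|\ell_+\|+\|\ell_-\|\le\sqrt2\|\ell\|$, the upper bound follows.

*The reduction.* We use the hardness of set cover (Raz and Safra, 1997; Dinur and Steurer, 2014). There is $c_0>0$ such that, given a set system with at most $n$ elements and at most $n$ sets, and an integer $k\le n$, it is NP-hard to distinguish these cases:

- there is a cover by at most $k$ sets;
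- every cover uses at least $c_0k\log n$ sets.

We may assume that every element lies in some set. Put
$$
p=\lceil\log_2n\rceil,\qquad\Lambda=2^{p+5}\log2,\qquad\delta_j=e^{-\Lambda2^{-j}}\quad(0\le j\le p+1).
$$
Each $\delta_j$ is rational with $O(n)$ bits, and $\delta_j=\delta_{j+1}^2$.

The variables are $u_0,\dots,u_p$, a scalar $w$, and one variable $z_l$ for each set $l$. Impose each of the following *light* inequalities once:
$$
0<u_0<1,\qquad w>0,\qquad z_l<2,\qquad w<\sum_{l\ni e}z_l\quad\text{for each element }e,
$$
$$
u_0<u_j<4u_0+2\delta_j+4w\qquad(1\le j\le p).
$$
Let $q$ be their number. Add the *heavy* inequalities $z_l>0$, each repeated $qp$ times, and $u_j>0$, repeated $qk4^j$ times for $1\le j\le p$. The region is bounded, and the total number of inequalities is $m=n^{O(1)}$.

Define $u(t)$ by $u_0(t)=\delta_0^t/2$ and $u_j(t)=\delta_j^t$ for $j\ge1$. Both endpoints have $z_l=\delta_0^2$ for all $l$ and $w=\delta_0^2/2$. The first has $u=u(0)$ and the second has $u=u(1)$. Both are strictly feasible.

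*A small cover gives a short path.* Use three legs, each parametrized by $t\in[0,1]$.

1. Keep $u=u(0)$. With $\zeta=\delta_0^{2(1-t)}$, set $z_l=\zeta$ for the sets in the cover, and set $w=\zeta/2$.
2. Keep $z$ and $w=1/2$ fixed, and follow $u(t)$.
3. Keep $u=u(1)$, and reverse the first leg.

On the first and third legs, every light slack is either $2-\zeta$ or a nontrivial nonnegative combination of $1$ and $\zeta$. Its logarithm therefore has speed at most $2\Lambda$. At most $qkp$ heavy slacks move, each with logarithmic speed $2\Lambda$.

On the second leg,
$$
1-u_0\ge\tfrac12,\qquad u_j-u_0\ge\tfrac12u_j,\qquad4u_0+2\delta_j+4w-u_j\ge1 .
$$
So this leg is feasible, and each light slack again has logarithmic speed at most $2\Lambda$. The heavy slacks contribute squared speed $\sum_{j=1}^pqk4^j(\Lambda2^{-j})^2=qkp\Lambda^2$.

Each leg has length at most $2\Lambda\sqrt{q+qkp}$, and hence
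$$
\operatorname{dist}\le9\Lambda\sqrt{qkp}.\tag{9}
$$

*Without a small cover, every path is long.* Suppose first that $w\ge\delta_0$ at some point of the path. At that point the sets with $z_l>\delta_0/n$ form a cover. For each of them, $\log z_l$ has increased by at least $\Lambda-\log n\ge\Lambda/2$. The length is therefore at least
$$
\tfrac12\Lambda\sqrt{qkp}\,\sqrt{c_0\log n}.\tag{10}
$$

Otherwise $w<\delta_0$ throughout, so $u_0<u_j<4u_0+6\delta_j$ throughout. Let $t_j$ be the first time at which $u_0=\delta_j$, so that $t_{p+1}<\dots<t_1$.

During $[t_{j+1},t_j]$, the variable $u_j$ falls from above $\delta_{j+1}$ to below $10\delta_j$. Its logarithm changes by at least
$$
\Lambda2^{-j-1}-\log10\ge\Lambda2^{-j-2}.
$$
This slack has multiplicity $qk4^j$, so the interval contributes length at least $\Lambda\sqrt{qk}/4$. The $p$ intervals do not overlap, so the total length is at least
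$$
\tfrac14\Lambda\sqrt{qkp}\,\sqrt p .\tag{11}
$$

Both (10) and (11) exceed (9) by a factor $\Omega(\sqrt{\log n})=\Omega(\sqrt{\log m})$. For a small enough $c'$, approximating the distance within $c'\sqrt{\log m}$ would therefore distinguish the two cases of set cover. ∎
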